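\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\title{On the singularities of the value function for nonautonomous
infinite horizon problems with bounded trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how irregular the value function $V$ of a discounted
nonautonomous control problem can be. The data are Lipschitz in the state,
with joint constant $K_1$, and all trajectories issuing from any one initial
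point stay in a bounded set. If the discount rate satisfies $\delta\ge K_1$,
then $V$ is locally Lipschitz. For every $\delta<K_1$ we prove that a function
on $\R^n$ differs from some $V(0,\cdot)$ by a continuous function if and only
if it is continuous on each member of an increasing sequence of compact sets
that cover $\R^n$ and whose complements have no bounded component. This yields
an exact description of the possible discontinuity sets. In the plane they can
have positive area, but cannot contain the Sierpi\'nski carpet. For $n\ge2$
and every $\delta<K_1$ we obtain a smooth problem whose
Hamilton-Jacobi-Bellman (HJB) equation has neither a Dini sub-solution nor a
Dini super-solution vanishing at infinity. For $n=1$ and $\delta<K_1$, the
functions $V(0,\cdot)$ are exactly the primitives of functions that are
locally in weak $L^q$, where $q=K_1/(K_1-\delta)$.
\end{abstract}

\section{Introduction}

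\subsubsection*{Formulation of the problem}

Fix a discount rate $\delta>0$ and a nonempty set $\Omega\subset\R^m$. To each
initial pair $(\tau,z)\in[0,\infty)\times\R^n$ we associate the problem
$$
\left\{\begin{array}{l}
\mbox{Minimize }\ J(u;\tau,z):=\displaystyle\int_\tau^\infty
 e^{-\delta t}\,l(t,x(t),u(t))\,dt\\[2ex]
\mbox{over measurable } u:[\tau,\infty)\to\Omega,\mbox{ where}\\[1ex]
x'(t)=f(t,x(t),u(t)),\quad x(\tau)=z .
\end{array}\right.
$$
The trajectory is denoted by $x(\cdot;\tau,z,u)$, and the infimum by
$V(\tau,z)$.

Baumeister, Leit\~ao and Silva \cite{BLS} developed dynamic programming for
this problem. They assume a joint Lipschitz bound $K_1$ for $f$ and $l$, and
work with two stability hypotheses. The weaker one, {\it A6)}, confines the
trajectories from each single initial pair to a bounded set. Under it they
obtain optimal processes, and show that $V$ lies between the Dini
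sub-solutions and super-solutions of the HJB equation. The stronger one,
{\it \~A6)}, requires locally uniform confinement and also $K_1<\delta$.
Under it they show that $V$ is locally Lipschitz and is the unique Dini
solution. They observe that the restriction on $\delta$ appears artificial
\cite[Remark~2]{BLS}.

We ask which functions are value functions when only {\it A6)} is assumed.
It suffices to consider $\tau=0$, since a shift of time reduces any other
initial time to this one, up to the factor $e^{-\delta\tau}$.

\subsubsection*{Discussion of the main results}

Throughout, the assumptions are {\it A1)}, \dots, {\it A6)} of
Section~\ref{sec:full}, with {\it A6)} imposed on all admissible controls.
For $K_1\le\delta$, endpoint included, $V$ is still a locally Lipschitz
solution of the HJB equation (Proposition~\ref{prop:lip}). As soon as
$K_1>\delta$ the picture changes, and we prove the following.

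First, we characterize the functions $V(0,\cdot)$ up to addition of a
continuous function (Theorem~\ref{th:main}). The answer is topological, and
does not depend on the ratio $K_1/\delta>1$. For $n\ge2$ it reads as follows:
every nonempty closed set must have a portion such that the function is
continuous on this portion with its holes filled in. The condition is
necessary for every control system, and it is sufficient even among $C^\infty$
systems without control.

Second, we characterize the sets of discontinuity points
(Theorem~\ref{th:disc}). They are nowhere dense, but not every closed nowhere
dense set occurs. In the plane, $V(0,\cdot)$ can be unbounded above and below
near every point of $C\times\R$, where $C$ is a Cantor set of positive length.
On the other hand, it is always continuous near some point of the
Sierpi\'nski carpet.

Third, for $n\ge2$ the HJB equation can fail to have any Dini sub-solution or
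super-solution (Theorem~\ref{th:hjb}). So in these dimensions the existence
theorem of \cite{BLS} extends to {\it A6)} precisely when $K_1\le\delta$.

Fourth, for $n=1$ we find the exact set of functions $V(0,\cdot)$, with no
continuous correction (Theorem~\ref{th:scalar}). They are locally absolutely
continuous however small $\delta$ is, and the only further restriction is a
weak $L^q$ bound on the derivative.

The closest earlier results concern moduli of continuity. For bounded running
cost, H\"older continuity with exponent $\delta/K_1$ is classical
\cite{CDI,BaCa}. Harder and Peitz \cite{HP} give an optimal modulus on
bounded state spaces. Lipschitz continuity under controllability conditions
is studied in \cite{Kh}, and Sobolev regularity for Hamiltonians with
superlinear growth in \cite{CPT}. Lower semicontinuous solutions vanishing at
infinity are treated in \cite{BF,MP} for problems with state constraints.
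That bounded solutions of a differential equation need not be equi-bounded
is also classical \cite{Yo}. We know of no earlier characterization of the
value functions, or of their discontinuity sets, under {\it A6)}.

The model for our first two results comes from complex analysis. Osgood
\cite{Os} showed that a pointwise convergent sequence of holomorphic
functions converges locally uniformly on a dense open set. The exceptional
sets were described by Hartogs and Rosenthal \cite{HR} and by Lavrentiev
\cite{La}; see also \cite{St,Kr}. We borrow from that theory the combination
of Baire's theorem with a maximum principle, and the use of compact sets
without holes. Here the maximum principle comes from the openness of the
flow, and Runge's approximation theorem is replaced by a dynamical
construction (Lemma~\ref{lem:block}).

\subsubsection*{Outline of the paper}

Section~\ref{sec:full} contains the assumptions and the topological
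restriction on $V$. In Section~\ref{sec:construct} we construct problems with
a prescribed value function and state the characterization.
Section~\ref{sec:disc} treats discontinuity sets, Section~\ref{sec:hjb} the
HJB equation, and Section~\ref{sec:scalar} the case $n=1$. The Appendix
contains the purely topological part of the proof of Theorem~\ref{th:main}.

\section{Continuity of the value function on full sets}\label{sec:full}

We use the following assumptions, labelled as in \cite{BLS}. Norms are
Euclidean, $K_1,K_2>0$, and the conditions hold for all $t\ge0$, $x,y\in\R^n$
and $u\in\Omega$.
\begin{itemize}
\item[\it A1)] $|l(t,x,u)-l(t,y,u)|+|f(t,x,u)-f(t,y,u)|\le K_1|x-y|$.
\item[\it A2)] $|l(t,x,u)|+|f(t,x,u)|\le K_2(1+|x|)$.
\item[\it A3)] $f$ and $l$ are continuous.
\item[\it A4)] $\{(e^{-\delta t}l(t,x,v),f(t,x,v)) : v\in\Omega\}$ is convex.
\item[\it A5)] $\Omega$ is compact.
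\item[\it A6)] For each $(\tau,z)$ there is a bounded set containing
$x(t;\tau,z,u(\cdot))$ for all $t\ge\tau$ and all admissible controls
$u(\cdot)$.
\end{itemize}
A {\em $(K_1,\delta)$-problem} is a problem satisfying these assumptions with
the given $K_1$ and $\delta$, and with any $K_2$ and $\Omega$. It is
{\em uncontrolled} if $\Omega$ is a single point. In that case {\it A4)} and
{\it A5)} are automatic, and we drop $u$ from the notation.

\begin{rem}
In \cite{BLS}, {\it A6)} is worded for processes of finite cost. The two
versions agree when all costs are finite. We use the version above because
the other does not make $V$ finite: for $f=\delta x$ and $l=|x|$, no process
starting at $z\ne0$ has finite cost. Our examples satisfy both versions. Our
necessary conditions use the version stated here.
\end{rem}

By {\it A2)} and {\it A6)}, all cost integrals converge absolutely, $V$ is
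finite, and Bellman's principle holds:
\begin{equation}\label{eq:dpp}
V(\tau,z)=\inf_u\Big\{\int_\tau^Te^{-\delta t}l(t,x(t),u(t))\,dt
 +V(T,x(T))\Big\},\qquad T\ge\tau .
\end{equation}
For $M>0$ we set
\begin{align*}
Z_M(\tau)&:=\{z : |x(t;\tau,z,u)|\le M\mbox{ for all }t\ge\tau
 \mbox{ and all }u\},\\
\omega_M(\tau,s)&:=K_1\int_\tau^\infty e^{-\delta t}
 \min\{se^{K_1(t-\tau)},2M\}\,dt .
\end{align*}
Concatenation of controls shows that a trajectory starting in $Z_M(\tau)$ at
time $\tau$ lies in $Z_M(t)$ at each later time $t$. If $K_1>\delta$, we
extend the last integral to $\R$ and substitute $t=r-K_1^{-1}\log s$. This
gives
\begin{equation}\label{eq:holder}
\omega_M(0,s)\le C_M\,s^{\delta/K_1}.
\end{equation}

\begin{defin}
A compact set $A\subset\R^n$, possibly empty, is {\em full} if
$\R^n\setminus A$ has no bounded component. The {\em hull} of a compact set
$Q$ is the union of $Q$ and the bounded components of its complement. It is
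the smallest full set containing $Q$. A {\em full exhaustion} is an increasing
sequence $(A_j)_{j\ge1}$ of full sets whose union is $\R^n$. A {\em portion}
of a closed set $P$ is a set $P\cap\overline B$, where $B$ is an open ball
that meets $P$.
\end{defin}

The interiors of the $A_j$ need not cover $\R^n$ when $n\ge2$. They do when
$n=1$, because nonempty full sets are then intervals.

\begin{prop}\label{prop:nec}
For every $(K_1,\delta)$-problem the sets $A_j:=Z_j(0)$ form a full
exhaustion, and
\begin{equation}\label{eq:mod}
|V(0,z)-V(0,y)|\le\omega_j(0,|z-y|),\qquad z,y\in A_j .
\end{equation}
In particular, the restriction of $V(0,\cdot)$ to each $A_j$ is continuous.
\end{prop}

\begin{proof}
For fixed $t$ and $u$, the map $X:z\mapsto x(t;0,z,u)$ is a homeomorphism of
$\R^n$, its inverse being obtained by solving the equation backwards. Hence
$A_j$ is closed. It is bounded, as we see by taking $t=0$. The sets $A_j$
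increase, and they cover $\R^n$ by {\it A6)}.

Suppose that $G$ is a bounded component of $\R^n\setminus A_j$. Then
$\partial G\subset A_j$. Since $X(G)$ is open, the maximum of $|X|$ over
$\overline G$ is not attained in $G$. So $|X|\le j$ on $G$. This holds for
all $t$ and $u$, which gives the contradiction $G\subset A_j$. Thus $A_j$ is
full.

Finally, let $z,y\in A_j$. By Gronwall's lemma, the trajectories from $z$ and
$y$ with a common control are at distance at most
$\min\{|z-y|e^{K_1t},2j\}$ at time $t$. Now {\it A1)} gives \eqref{eq:mod},
and $\omega_j(0,s)\to0$ as $s\to0$ by dominated convergence.
\end{proof}

\section{Problems with a prescribed value function}\label{sec:construct}

In this section $K_1>\delta$. The next lemma produces a given cost in finite
time, without disturbing a given full set. We carry the support of the cost
away from that set, magnify it faster than the discount acts, collect the
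cost, and then undo the motion.

\begin{lemma}\label{lem:block}
Let $A$ be full, $\psi\in C_c^\infty(\R^n\setminus A)$ and $s\ge0$. There
are $s'\ge s+1$ and $C^\infty$ functions $f(t,x)$, $l(t,x)$, vanishing for
$t$ outside a compact subset of $(s,s')$, such that:
\begin{itemize}
\item[a)] A1) holds, and A2) holds with $K_2=K_1$;
\item[b)] $f(t,x)=0$ and $l(t,x)=0$ for $x\in A$;
\item[c)] for every $z\in\R^n$, the trajectory with $x(s)=z$ satisfies
$$ x(s')=z,\qquad \int_s^{s'}e^{-\delta t}l(t,x(t))\,dt=\psi(z). $$
\end{itemize}
\end{lemma}

\begin{proof}
Fix $a\in(\delta,K_1)$, and $R_0>0$ with $A\subset\{|x|\le R_0\}$. Since
$\int^\infty dr/r$ diverges, there are $R>R_0$ and a smooth function
$\theta:[0,\infty)\to[0,1]$ with
$$ \theta=0\mbox{ on }[0,R_0],\qquad \theta=1\mbox{ on }[R,\infty),\qquad
 a\,|r\theta'(r)|\le K_1-a . $$
The field $v(x):=a\theta(|x|)x$ is smooth, is $K_1$-Lipschitz and vanishes on
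$A$. Its flow $E_T$ satisfies $|E_T(y)|\le e^{aT}|y|$ for $T\ge0$, and
$E_T(y)=e^{aT}y$ if $|y|\ge R$.

Let $c\notin A$. Because $A$ is full, there is a smooth path
$\gamma:[0,1]\to\R^n\setminus A$ with $\gamma(0)=c$ and $|\gamma(1)|>R$.
Choose $\chi\in C_c^\infty(\R^n\setminus A)$ equal to $1$ on this path, and
set $w(\sigma,x):=\chi(x)\gamma'(\sigma)$. Let $h$ be the diffeomorphism
obtained by following $w$ from $\sigma=0$ to $\sigma=1$. The path $\gamma$ is
an integral curve of $w$, so $U_c:=h^{-1}(\{|x|>R\})$ is an open neighborhood
of $c$.

By a partition of unity, $\psi$ is a finite sum of smooth functions, each
with compact support in some $U_c$. We can treat the summands on consecutive
time intervals, since each interval returns every point to its initial
position. We may therefore assume that $\psi\in C_c^\infty(U_c)$. Then
$\widetilde\psi:=\psi\circ h^{-1}$ is smooth, with compact support in
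$\{|x|>R\}$.

We define the data in four phases, which depend on a number $T>0$. We take
$l=0$ except in the third phase.
\begin{enumerate}
\item On $[s,s_1]$ let $f(t,x):=\sigma'(t)w(\sigma(t),x)$. Here $\sigma$
increases smoothly from $0$ to $1$ and is constant near the endpoints. We
take $s_1$ so large, and $\sigma'$ so small, that both $|f|$ and the
Lipschitz constant of $f$ in $x$ are at most $K_1$. These choices do not
depend on $T$. We have $x(s_1)=h(z)$.
\item On $[s_1,s_2]$, with $s_2:=s_1+T+1$, let $f(t,x):=\kappa(t)v(x)$, where
$\kappa\in C_c^\infty(s_1,s_2)$, $0\le\kappa\le1$ and $\int\kappa=T$. We have
$x(s_2)=E_T(h(z))$.
\item On $[s_2,s_2+1]$ let $f:=0$ and
$$ l(t,x):=e^{\delta t}\beta(t-s_2)\,\widetilde\psi(e^{-aT}x), $$
where $\beta\in C_c^\infty(0,1)$, $0\le\beta\le2$ and $\int\beta=1$.
\item On $[s_2+1,s']$, with $s':=2s_2+1-s$, let $f(t,x):=-f(2s_2+1-t,x)$.
This retraces the first two phases, so $x(s')=z$.
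\end{enumerate}

For every $y$ we have $\widetilde\psi(e^{-aT}E_T(y))=\widetilde\psi(y)$. This
is clear for $|y|\ge R$, and both sides vanish for $|y|<R$. Taking $y=h(z)$,
we see that the cost collected in the third phase is $\psi(z)$. This proves
c). Property b) holds because $w$, $v$ and $l$ vanish on $A$.

The Lipschitz constant of $l$ in $x$ is at most
$$ 2e^{\delta(s_1+2)}\,e^{-(a-\delta)T}\operatorname{Lip}(\widetilde\psi). $$
We choose $T$ so that this is at most $K_1$. At each time at least one of $f$
and $l$ vanishes identically, so {\it A1)} holds. Moreover $|f(t,0)|\le K_1$
and $l(t,0)=0$, which gives {\it A2)} with $K_2=K_1$.
\end{proof}

\begin{prop}\label{prop:series}
Let $(A_j)$ be a full exhaustion and $\psi_j\in C_c^\infty(\R^n\setminus
A_j)$. There is an uncontrolled $(K_1,\delta)$-problem with $C^\infty$ data,
all of whose trajectories are eventually constant, such that
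$$ V(0,z)=\sum_{j\ge1}\psi_j(z),\qquad z\in\R^n . $$
\end{prop}

\begin{proof}
Put $t_1:=0$. Apply Lemma~\ref{lem:block} successively to $A_j$, $\psi_j$ and
$s=t_j$, and let $t_{j+1}:=s'$. Then $t_j\to\infty$, and the resulting data
are smooth and satisfy {\it A1)} and {\it A2)}.

The trajectory from $(0,z)$ is at $z$ at every time $t_j$, and collects the
cost $\psi_j(z)$ on $[t_j,t_{j+1}]$. If $z\in A_k$, then from time $t_k$ on it
rests at $z$ with zero running cost. This proves the formula. Every other
trajectory is part of one that starts at time $0$. Hence all trajectories are
eventually constant, and {\it A6)} holds.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $K_1>\delta$ and $n\ge1$. For a function $g:\R^n\to\R$ the following are
equivalent:
\begin{itemize}
\item[a)] there is a $(K_1,\delta)$-problem for which $g-V(0,\cdot)$ is
continuous;
\item[b)] there is a full exhaustion $(A_j)$ such that the restriction of $g$
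to each $A_j$ is continuous;
\item[c)] for every $\eps>0$ there is an uncontrolled $(K_1,\delta)$-problem,
with $C^\infty$ data and eventually constant trajectories, for which
$g-V(0,\cdot)$ is continuous and $|g-V(0,\cdot)|\le\eps$ on $\R^n$.
\end{itemize}
If $n\ge2$, they are also equivalent to:
\begin{itemize}
\item[d)] every nonempty closed set $P\subset\R^n$ has a portion $Q$ such
that the restriction of $g$ to $\hull Q$ is continuous.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly c) implies a), and a) implies b) by Proposition~\ref{prop:nec}. The
equivalence of b) and d) is proved in the Appendix.

Assume b). We may suppose that $A_1=\emptyset$. By Tietze's theorem there are
continuous functions $g_j$ with compact support such that $g_j=g$ on $A_j$,
and we take $g_1=0$. The function $\varphi_j:=g_{j+1}-g_j$ vanishes on $A_j$,
and $g=\sum_j\varphi_j$ pointwise.

For $\eta>0$, the function
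$\operatorname{sign}(\varphi_j)(|\varphi_j|-\eta)_+$ is continuous and has
compact support disjoint from $A_j$. Mollifying it, with $\eta$ small, we
obtain $\psi_j\in C_c^\infty(\R^n\setminus A_j)$ with
$|\varphi_j-\psi_j|\le\eps2^{-j}$. For the problem given by
Proposition~\ref{prop:series},
$$ g-V(0,\cdot)=\sum_{j\ge1}(\varphi_j-\psi_j). $$
This is a uniformly convergent series of continuous functions, and its sum is
bounded by $\eps$. So c) holds.
\end{proof}

\begin{rem}
The continuous correction cannot be omitted. By \eqref{eq:holder},
\eqref{eq:mod} and Baire's theorem, $V(0,\cdot)$ is H\"older continuous on
some ball, whereas every continuous function satisfies b). We determine the
exact set of functions $V(0,\cdot)$ for $n=1$ in Section~\ref{sec:scalar}. We
do not determine it for $n\ge2$ and $K_1>\delta$.
\end{rem}

\section{Discontinuity sets}\label{sec:disc}

Adding a continuous function does not change the points of discontinuity, so
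Theorem~\ref{th:main} determines the possible discontinuity sets exactly.

\begin{theorem}\label{th:disc}
Let $K_1>\delta$. A set $D\subset\R^n$ is the set of discontinuity points of
$V(0,\cdot)$ for some $(K_1,\delta)$-problem if and only if $D$ is an
$F_\sigma$ set and there is a full exhaustion $(A_j)$ with
$$ D\cap\inter A_j=\emptyset\quad\mbox{for all }j . $$
Such a set is nowhere dense, and the problem can be chosen uncontrolled with
$C^\infty$ data.
\end{theorem}

\begin{proof}
The discontinuity set of any real function is an $F_\sigma$ set, so necessity
follows from Proposition~\ref{prop:nec}.

Now let $D$ and $(A_j)$ be as stated. The closed set
$N:=\R^n\setminus\bigcup_j\inter A_j$ contains $D$, and is nowhere dense by
Baire's theorem. Write $D=\bigcup_{k\ge1}F_k$ with $F_k$ compact, and consider
the open sets
$$ O_{k,j}:=\{z : \dist(z,F_k)<1/j\}\setminus(A_{k+j}\cup N). $$
A ball centered at a point of $F_k$ is not contained in $A_{k+j}$. It
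therefore contains a nonempty open set disjoint from $A_{k+j}$, and this open
set is not contained in $N$. Thus $F_k\subset\overline{O_{k,j}}$.

Choose a finite subset of $O_{k,j}$ that comes within $1/j$ of each point of
$F_k$. Let $b_{k,j}:\R^n\to[0,1]$ be continuous, equal to $1$ on this finite
set and equal to $0$ outside $O_{k,j}$. Define
$$ g:=\sum_{k\ge1}2^{-k}\sup_{j\ge1}b_{k,j}. $$
On $A_i$ all the $b_{k,j}$ with $k+j\ge i$ vanish. So $g$ satisfies condition
b) of Theorem~\ref{th:main}.

Near a point outside $F_k$, the $k$-th supremum is a maximum of finitely many
continuous functions. Since the series converges uniformly, $g$ is continuous
at every point outside $D$. At a point of $F_k\subset N$ we have $g=0$, while
$\limsup g\ge2^{-k}$. Hence $D$ is the discontinuity set of $g$, and
Theorem~\ref{th:main}~c) supplies the problem.
\end{proof}

\begin{corol}\label{cor:ex}
Let $K_1>\delta$.
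\begin{itemize}
\item[a)] Let $n\ge2$, and let $C\subset\R$ be nonempty, closed and nowhere
dense. There is an uncontrolled $(K_1,\delta)$-problem, with $C^\infty$ data
and eventually constant trajectories, for which $V(0,\cdot)$ is unbounded
above and below in every neighborhood of every point of $C\times\R^{n-1}$.
\item[b)] Let $n=2$. For every $(K_1,\delta)$-problem, $V(0,\cdot)$ is
continuous in a neighborhood of some point of the standard Sierpi\'nski
carpet.
\end{itemize}
\end{corol}

\begin{proof}
a) Let $d(r):=\dist(r,C)$ and
$$ C_j:=\{r\in[-j,j] : d(r)=0\mbox{ or }d(r)\ge1/j\},\qquad
 A_j:=C_j\times[-j,j]^{n-1}. $$
Every point outside $A_j$ lies on a line, parallel to a coordinate axis, that
misses $A_j$. So $(A_j)$ is a full exhaustion. Put
$g(z):=d(z_1)^{-1}\sin(1/d(z_1))$ if $z_1\notin C$, and $g(z):=0$ otherwise.
The restriction of $g$ to $A_j$ is continuous. In each neighborhood of a point
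of $C$, the function $d$ takes all sufficiently small positive values. It
remains to apply Theorem~\ref{th:main}~c) with $\eps=1$.

b) By Baire's theorem, one of the sets $A_j$ of Proposition~\ref{prop:nec}
contains a portion of the carpet. Every portion contains the boundary of one
of the squares retained in the construction of the carpet. Since $A_j$ is
full, it contains that whole square, and the interior of the square meets the
carpet.
\end{proof}

In a), the set $\R\setminus C$ may have arbitrarily small measure.

\begin{rem}
The constructions above use time dependence, but unbounded behavior also
occurs for autonomous problems in the plane. Choose $a>\delta$ and $\eta>0$
with $a+2\eta\le K_1$. Give $\R^2\setminus\{0\}$ the flat metric in the
coordinates $\rho=\log|x|$ and $\vartheta=\arg x\in(-\pi,\pi]$. Let $d$ be the
distance in this metric to the set
$$ Y:=\bigcup_{j\ge1}\{\rho=\rho_j,\ \ \vartheta=0\mbox{ or }
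 |\vartheta|\ge1/j\}, $$
where $\rho_1=1$ and $\rho_{j+1}>\rho_j+2a/\eta$. Put
$f(x):=\min\{a,\eta d(x)\}\,x$, $f(0):=0$ and $l(x):=\eta|x|$.

Since $|\nabla d|\le1/|x|$ almost everywhere, $f$ is $(a+\eta)$-Lipschitz,
and {\it A1)} holds. Every ray meets $Y$ at arbitrarily large radii, and $f$
vanishes on $Y$, so {\it A6)} holds. The trajectory from $z_j$, the point with
$\rho=0$ and $\vartheta=1/(2j)$, crosses the first $j$ circles. It reaches
$\rho_j+a/\eta$ at a time that does not depend on
$\rho_{j+1},\rho_{j+2},\dots$, and then obeys $x'=ax$ until it reaches
$\rho_{j+1}-a/\eta$. As $a>\delta$, we can choose $\rho_{j+1}$ inductively so
large that $V(0,z_j)\ge j$. Thus $V(0,\cdot)$ is unbounded near $(1,0)$.
\end{rem}

\section{Dini solutions of the HJB equation}\label{sec:hjb}

The HJB equation of the problem is
\begin{equation}\label{eq:hjb}
\begin{gathered}
\partial_t\Phi+{\cal H}(t,x,\partial_x\Phi)=0,\qquad t>0,\\
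{\cal H}(t,x,p):=\min_{u\in\Omega}
 \{\langle p,f(t,x,u)\rangle+e^{-\delta t}l(t,x,u)\}.
\end{gathered}
\end{equation}
Following \cite{BLS}, a {\em sub-solution} is a continuous function $\Phi$ on
$[0,\infty)\times\R^n$ with two properties. It tends to $0$ as $t\to\infty$,
uniformly on compact subsets of $\R^n$. It also satisfies
$\partial_t\phi+{\cal H}(t,x,\partial_x\phi)\ge0$ at every local maximum point
of $\Phi-\phi$ with $t>0$, for all $\phi\in C^1$. For a {\em super-solution}
one uses local minima and the opposite inequality. A {\em solution} is both.
These viscosity inequalities are equivalent to the Dini inequalities
\cite[Theorem~18]{BLS}.

We first record the positive side. The endpoint $K_1=\delta$ is included
because {\it A1)} bounds the increments of $f$ and $l$ together.

\begin{prop}\label{prop:lip}
Let $K_1\le\delta$. For every $(K_1,\delta)$-problem, $V$ is a locally
Lipschitz solution of \eqref{eq:hjb}. The possible functions $V(0,\cdot)$ are
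exactly the $(K_1/\delta)$-Lipschitz functions on $\R^n$.
\end{prop}

\begin{proof}
Put $c:=K_1/\delta\le1$. Consider two trajectories with a common control,
starting from $(\tau,z)$ and $(\tau,y)$. Let $d(t)$ be their distance, and let
$\Delta f$, $\Delta l$ be the differences of the data along them. Almost
everywhere,
$$ c\,d'+|\Delta l|\le|\Delta f|+|\Delta l|\le c\,\delta\,d , $$
that is, $(ce^{-\delta t}d)'+e^{-\delta t}|\Delta l|\le0$. Integration gives
\begin{equation}\label{eq:lip}
|V(\tau,z)-V(\tau,y)|\le c\,e^{-\delta\tau}|z-y| .
\end{equation}
Local Lipschitz continuity in $\tau$ follows from \eqref{eq:lip},
\eqref{eq:dpp} and {\it A2)}.

Choose $M$ with $0\in Z_M(0)$, and a trajectory $y(\cdot)$ from $(0,0)$. Then
$y(\tau)\in Z_M(\tau)$, so $|V(\tau,y(\tau))|\le
K_2(1+M)e^{-\delta\tau}/\delta$. With \eqref{eq:lip} this gives
$|V(\tau,z)|\le Ce^{-\delta\tau}(1+|z|)$, which implies the decay condition.
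A continuous function satisfying \eqref{eq:dpp} satisfies both viscosity
inequalities, by the standard argument \cite[Chapter~II]{FS}.

Finally, a $c$-Lipschitz function $g$ equals $V(0,\cdot)$ for $f=0$ and
$l=\delta g$.
\end{proof}

\begin{theorem}\label{th:hjb}
Let $n\ge2$. Equation \eqref{eq:hjb} has a solution for every
$(K_1,\delta)$-problem if and only if $K_1\le\delta$. If $K_1>\delta$, there
is an uncontrolled $(K_1,\delta)$-problem with $C^\infty$ data for which it
has neither a sub-solution nor a super-solution.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lip}, only the last assertion needs proof. Take the
problem of Corollary~\ref{cor:ex}~a) with $C=\{0\}$, and write
$X(t,z):=x(t;0,z)$. Given a sub-solution $\Phi$, put
$$ W(t,z):=\Phi(t,X(t,z))+\int_0^te^{-\delta r}l(r,X(r,z))\,dr . $$
The map $(t,z)\mapsto(t,X(t,z))$ is a smooth diffeomorphism. Transporting test
functions by it, we find that $\partial_tW\ge0$ in the viscosity sense. Hence
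the continuous function $W$ is nondecreasing in $t$.

The trajectories are eventually constant, so the decay condition gives
$W(t,z)\to V(0,z)$ as $t\to\infty$. Therefore $\Phi(0,\cdot)\le V(0,\cdot)$,
in agreement with \cite[Proposition~15]{BLS}. This is impossible, because
$\Phi$ is continuous and $V(0,\cdot)$ is unbounded below near the origin.

In the same way, a super-solution would satisfy
$\Phi(0,\cdot)\ge V(0,\cdot)$, whereas $V(0,\cdot)$ is unbounded above near
the origin.
\end{proof}

In this example every process is optimal, yet no process has a verification
function. So the criterion for optimality in \cite[Proposition~14]{BLS} also
fails under {\it A6)} when $n\ge2$ and $K_1>\delta$.

\section{Scalar problems}\label{sec:scalar}

Let $n=1$. By Proposition~\ref{prop:nec}, $V(0,\cdot)$ is continuous. We show
that \eqref{eq:mod} holds for unions of intervals as well, with a bound that
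does not depend on their number. The estimate is in the spirit of the $L^1$
bounds for scalar conservation laws \cite{Kz}, but we derive it directly from
Bellman's principle.

\begin{lemma}\label{lem:merge}
Consider a $(K_1,\delta)$-problem with $n=1$. Let
$a_1\le b_1\le a_2\le\dots\le a_N\le b_N$ be points of $Z_M(\tau)$ with
$\sum_i(b_i-a_i)\le s$. Then
$$ \Big|\sum_{i=1}^N\big(V(\tau,b_i)-V(\tau,a_i)\big)\Big|
 \le\omega_M(\tau,s). $$
\end{lemma}

\begin{proof}
The reflection $x\mapsto-x$ shows that it suffices to bound the sum $S$ from
above. We use induction on $N$, for all $\tau$ and $s$ at once. The case $N=0$
is trivial.

Let $u_i$ be an $\eps$-optimal control for $(\tau,a_i)$. Let $a_i(t)$ and
$b_i(t)$ be the trajectories from $(\tau,a_i)$ and $(\tau,b_i)$, both with the
control $u_i$. By uniqueness, $a_i(t)\le b_i(t)$. Let $T\in[\tau,\infty]$ be
the first time at which $b_k(t)=a_{k+1}(t)$ for some $k<N$, with $T=\infty$ if
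there is none. Up to time $T$ the intervals $[a_i(t),b_i(t)]$ do not overlap,
and they lie in $[-M,M]$. Their total length therefore satisfies
$$ L(t)\le\min\{se^{K_1(t-\tau)},2M\}. $$

If $T=\infty$, then
$$ S\le N\eps+\sum_i\big(J(u_i;\tau,b_i)-J(u_i;\tau,a_i)\big)
 \le N\eps+\omega_M(\tau,s). $$
If $T<\infty$, we apply \eqref{eq:dpp} at $b_i$ and the $\eps$-optimality of
$u_i$ at $a_i$. This gives
$$ S\le N\eps+K_1\int_\tau^Te^{-\delta t}L(t)\,dt
 +\sum_{i=1}^N\big(V(T,b_i(T))-V(T,a_i(T))\big). $$
In the last sum the terms with indices $k$ and $k+1$ telescope. What remains
is a sum over $N-1$ intervals with endpoints in $Z_M(T)$, of total length at
most $se^{K_1(T-\tau)}$. By induction it is at most
$\omega_M(T,se^{K_1(T-\tau)})$. So again $S\le N\eps+\omega_M(\tau,s)$, and we
let $\eps\downarrow0$.
\end{proof}

\begin{theorem}\label{th:scalar}
Let $n=1$, $K_1>\delta$ and $q:=K_1/(K_1-\delta)$. A function $g:\R\to\R$
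equals $V(0,\cdot)$ for some $(K_1,\delta)$-problem if and only if it is
locally absolutely continuous and, for every $R>0$,
\begin{equation}\label{eq:weak}
\sup_{\lambda>0}\ \lambda^q\,
 \big|\{y\in[-R,R] : |g'(y)|>\lambda\}\big|<\infty .
\end{equation}
The problem can be chosen uncontrolled.
\end{theorem}

\begin{proof}
We begin with necessity. Let $g=V(0,\cdot)$ and $\alpha:=\delta/K_1$. By
Proposition~\ref{prop:nec}, $[-R,R]\subset Z_M(0)$ for some $M$. Take
nonoverlapping intervals $[a_i,b_i]\subset[-R,R]$ of total length $s$. Apply
Lemma~\ref{lem:merge} separately to those with positive and those with
negative increments of $g$. By \eqref{eq:holder} we get
$\sum_i|g(b_i)-g(a_i)|\le2C_Ms^\alpha$. So $g$ is absolutely continuous on
$[-R,R]$.

A measurable set $E\subset[-R,R]$ can be approximated in measure by finite
unions of intervals. The lemma therefore gives
$|\int_Eg'|\le C_M|E|^\alpha$. If $E$ is the set where $g'>\lambda$, or the
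set where $g'<-\lambda$, it follows that
$|E|\le(C_M/\lambda)^{1/(1-\alpha)}$. As $1/(1-\alpha)=q$, this is
\eqref{eq:weak}.

For sufficiency, write $K:=K_1$. We stretch the line at each point $y$ until a
time $T(y)$, collect the slope $g'(y)$, and then contract. Let $a$ be the
continuous function that equals $K$ on $(-\infty,-1]$, $0$ on $[0,1]$ and $-K$
on $[2,\infty)$, and is affine on the two remaining intervals. Let
$b(r):=K\max\{r(1-r),0\}$. Then $|a|+b\le K$. Fix a finite Borel
representative of $g'$, and define
\begin{gather*}
c:=e^{-K/2}\int_0^1e^{-\delta r}b(r)\,dr,\qquad
T(y):=\max\Big\{1,\frac{\log(|g'(y)|/c)}{K-\delta}\Big\},\\
\theta(y):=c^{-1}e^{-(K-\delta)T(y)}g'(y),\qquad
\rho(t,y):=\exp\int_0^ta(r-T(y))\,dr ,
\end{gather*}
with $T(y)=1$ if $g'(y)=0$. We have $|\theta|\le1$ and
$e^{-Kt}\le\rho\le e^{Kt}$. Put $X(t,z):=\int_0^z\rho(t,y)\,dy$. The map
$(t,z)\mapsto(t,X(t,z))$ is a homeomorphism of $[0,\infty)\times\R$. So we can
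define the data by
\begin{align*}
f(t,X(t,z))&:=\int_0^za(t-T(y))\,\rho(t,y)\,dy,\\
l(t,X(t,z))&:=\delta g(0)+\int_0^z\theta(y)\,b(t-T(y))\,\rho(t,y)\,dy .
\end{align*}
They are continuous by dominated convergence, and $X(\cdot,z)$ is the
trajectory from $(0,z)$. Assumption {\it A1)} follows from $|a|+b\le K$.
Assumption {\it A2)} then follows from $f(t,0)=0$ and $l(t,0)=\delta g(0)$.

Next we check {\it A6)}. Considering the ranges $t\le T(y)$,
$T(y)\le t\le T(y)+2$ and $t\ge T(y)+2$ in turn, we find that
$$ \rho(t,y)\le e^{K(T(y)+2-|t-T(y)|)} . $$
For integers $k\ge1$, let $Y_k:=\{y\in[-R,R] : k\le T(y)<k+1\}$. If $k\ge2$,
then $|g'|\ge ce^{(K-\delta)k}$ on $Y_k$. So \eqref{eq:weak} gives
$|Y_k|\le Ce^{-Kk}$ for all $k\ge1$, with $C$ depending on $R$. Consequently,
for $|z|\le R$,
$$ |X(t,z)|\le\sum_{k\ge1}|Y_k|\,e^{K(k+4-|t-k|)}
 \le Ce^{4K}\sum_{k\ge1}e^{-K|t-k|} . $$
The right-hand side is bounded in $t$. Every trajectory is part of some
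$X(\cdot,z)$, so {\it A6)} holds.

Finally, $\rho(t,y)=e^{K(T(y)-1/2)}$ for $T(y)\le t\le T(y)+1$. Hence
$$ \int_0^\infty e^{-\delta t}\theta(y)\,b(t-T(y))\,\rho(t,y)\,dt
 =\theta(y)\,c\,e^{(K-\delta)T(y)}=g'(y). $$
For each $y$ the integrand has constant sign, and $g'$ is locally integrable.
Fubini's theorem applies and gives $V(0,z)=g(0)+\int_0^zg'(y)\,dy=g(z)$.
\end{proof}

In particular, for $n=1$ and $K_1>\delta$ the function $V(0,\cdot)$ is
differentiable almost everywhere and belongs to $W^{1,p}_{\rm loc}$ for
$1\le p<q$. The example $g(z)=|z|^{\delta/K_1}$ shows that $p=q$ cannot be
included. A H\"older modulus alone gives no such conclusion: the functions of
Cantor and of Weierstrass are H\"older continuous, but neither is ever
$V(0,\cdot)$ for a scalar $(K_1,\delta)$-problem.

\section{Appendix}

Here we prove that conditions b) and d) of Theorem~\ref{th:main} are
equivalent for $n\ge2$. We need a classical separation property of the
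sphere.

\begin{lemma}\label{lem:hull}
If $n\ge2$ and $Q,Q'\subset\R^n$ are disjoint compact sets, then
$\hull(Q\cup Q')=\hull Q\cup\hull Q'$.
\end{lemma}

\begin{proof}
The inclusion $\supset$ is clear. In $S^n=\R^n\cup\{\infty\}$, the open sets
$U:=S^n\setminus Q$ and $U':=S^n\setminus Q'$ form a cover. Since
$H_1(S^n)=0$, the Mayer--Vietoris sequence shows that the map
$H_0(U\cap U')\to H_0(U)\oplus H_0(U')$ is injective. A point outside both
hulls can be joined to $\infty$ in $U$ and also in $U'$. It can therefore be
joined to $\infty$ in $U\cap U'$, and so lies outside $\hull(Q\cup Q')$.
\end{proof}

Assume b), and let $P$ be closed and nonempty. By Baire's theorem some $A_j$
contains a portion $Q$ of $P$. Since $A_j$ is full, $\hull Q\subset A_j$. This
proves d).

Assume d). We follow the usual transfinite argument in the theory of
functions of the first Baire class. Fix a countable base of open balls. The
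ball in d) can be taken from this base, because it can be replaced by any
smaller ball that meets $P$.

Let $P_0:=\R^n$. If $P_\xi\ne\emptyset$, choose a ball $B_\xi$ of the base
that meets $P_\xi$ and is such that the restriction of $g$ to
$\hull(P_\xi\cap\overline{B_\xi})$ is continuous. Put
$P_{\xi+1}:=P_\xi\setminus B_\xi$, and take intersections at limit ordinals.
No ball is used twice, so the process reaches the empty set at a countable
ordinal. The sets $P_\xi\cap B_\xi$ thus form a countable partition of $\R^n$,
which we list as $S_1,S_2,\dots$.

Each $S_i$ is the union of an increasing sequence of compact sets $Q_{i,j}$,
and the restriction of $g$ to $\hull Q_{i,j}$ is continuous. By
Lemma~\ref{lem:hull},
$$ A_j:=\hull\Big(\bigcup_{i\le j}Q_{i,j}\Big)
 =\bigcup_{i\le j}\hull Q_{i,j} . $$
These sets form a full exhaustion. Each is a finite union of compact sets on
which $g$ has continuous restrictions, so the restriction of $g$ to $A_j$ is
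continuous. This proves b). \qed

\end{document}
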